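# Opportunistic Spectrum Access without Frozen Information States: An Erlang Guarantee for Positively Correlated Channels with Sensing Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ai and Abouzeid proved that myopic access combined with the Gittins index rule is optimal for opportunistic spectrum access (OSA) under a collision constraint. Their theorem assumes that one channel is sensed per slot and that the information states of all other channels are frozen. This paper removes both assumptions for independent, non-identical, positively correlated two-state Markov channels with sensing errors and acknowledgement feedback. First, for $M$ sensed channels per slot, we construct a policy whose long-run throughput is at least $(1-3\eta)c_M$ times the optimum, for any $\eta\in(0,1/3)$. Here $c_M$ is the Erlang acceptance probability, with $c_1=1/2$, $c_2=3/5$ and $c_M>1-\sqrt{2/(\pi M)}$. The constant depends on no channel or sensor parameter, and the policy can also respect a long-run collision budget on each channel. For $M\ge2$, this improves the factor $1/2$ known for perfect sensing. The loss $1-c_M$ is less than twice a loss that is unavoidable relative to Whittle's relaxation. Then, for a stationary start and no budgets, we give an index rule that earns half of the optimal discounted throughput at every discount factor. Finally, we show that the frozen Gittins rule has no constant guarantee on channels that keep evolving.

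**Index Terms:** Approximation guarantee, Erlang loss formula, opportunistic spectrum access (OSA), restless bandit, sensing errors, separation principle.

## I. INTRODUCTION

In opportunistic spectrum access, a secondary user looks for idle slots on licensed channels with an unreliable sensor and must limit its collisions with primary users. Because primary traffic is bursty, every observation affects both the present throughput and later decisions.

Theorem 1 of Ai and Abouzeid [1] solves an approximation of this problem. If the information state of an unselected channel never changes, it is optimal to use a myopic access rule and to sense the channel of largest Gittins index. Real channels continue to evolve, so a channel abandoned after a failure later becomes attractive again. The effect of ignoring this is examined in [1] by simulation, and access to several channels at a time is left open.

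The related work on evolving channels can be grouped as follows.

- Chen, Zhao and Swami [2] separated access from sensing under a per-slot collision constraint. This leaves the sensing problem unsolved.
- Liu and Zhao [3] computed Whittle's index [4] for perfect sensing. With sensing errors, myopic sensing is optimal for identical channels under further conditions [5], and Liu, Weber and Zhang [6] proved indexability under restrictions on the discount factor.
- The closest result is due to Guha, Munagala and Shi [7]. For non-identical, positively correlated channels with perfect sensing, they obtain essentially half of the optimal long-run throughput, for one or several plays. We know of no better parameter-free guarantee.
- Asymptotically optimal policies for finite-state restless bandits appear in [8], [9]. Their error bounds are additive and depend on synchronization or ergodicity constants of the arms.

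The contribution of this paper is three-fold. First, for positively correlated channels, we raise the long-run guarantee from $1/2$ to $c_M$, which tends to one. We also allow sensing errors and collision budgets. For $M=1$ the constant equals that of [7], and only these two extensions are new. Second, we adapt the balanced index of [7] to sensing errors and to the discounted objective of [1]. Third, we show that the order $1/\sqrt M$ of our loss is best possible relative to Whittle's relaxation, and that the rule of [1] can earn an arbitrarily small fraction of the optimum.

Several ingredients are borrowed. Driving real arms by simulated ones is used in [8]. Truncated product measures are classical for loss systems [10], and they give Erlang-type guarantees in revenue management [11]. Fitting their weights to prescribed marginals is the idea behind adaptive CSMA [12]. As we recall it, $c_M$ also arises from such weights in the contention resolution schemes of [13], so we claim no novelty for Lemma 4. The new step is an exact reduction of hidden, evolving channels to a discrete-time loss system.

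Section II describes the model, and Section III states the main theorem. Section IV constructs the policy and proves the theorem. Section V treats discounting, Section VI gives the limits, and Section VII concludes.

## II. SYSTEM MODEL

There are $n$ independent channels, and channel $i$ has bandwidth $w_i>0$. Each is a Markov chain on $\{0\text{ (idle)},1\text{ (busy)}\}$ that moves in every slot, whether sensed or not. We write $a_i=p^i_{00}$ and $b_i=p^i_{10}$, and assume throughout that

$$0<b_i\le a_i<1. \tag{1}$$

Let $\kappa_i=a_i-b_i$. The stationary idle probability is $\omega_i=b_i/(1-\kappa_i)$, and every channel starts in stationarity.

The sensor has false alarm probability $\epsilon$ and miss detection probability $\delta$, where $\epsilon+\delta<1$. An *access rule* $q=(q^f,q^b)$ gives the probabilities of transmitting after an idle and a busy report. The resulting transmission probabilities on an idle and a busy channel are

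$$\lambda(q)=q^f(1-\epsilon)+q^b\epsilon,\qquad \xi(q)=q^f\delta+q^b(1-\delta).$$

Sensor errors and access coins are independent across channels and slots. A transmission on idle channel $i$ earns $w_i$ and returns an acknowledgement (ACK). A transmission on a busy channel is a collision and returns nothing.

In each slot, a *policy* selects at most $M$ channels and an access rule for each. It may use past ACKs and randomness shared by the transmitter and the receiver. As in [1], every rule must satisfy the *cap* $\xi(q)\le\xi_0$, where $\xi_0\in(0,1]$. We also allow *budgets* $\beta_i\in(0,1]$:

$$\limsup_{K\to\infty}\frac1K\sum_{t<K}\Pr\{\text{collision on channel }i\text{ in slot }t\}\le\beta_i. \tag{2}$$

The phrase "no budgets" means that every $\beta_i=1$.

Two access rules are distinguished. The first is $q^\circ=(\min\{1,\xi_0/\delta\},0)$, with $\xi_0/0=\infty$. The second is the myopic rule $q^*$ of [1], which maximizes $\lambda$ under the cap. It equals $q^\circ$ if $\delta\ge\xi_0$, and $(1,(\xi_0-\delta)/(1-\delta))$ otherwise. Put $\lambda^*=\lambda(q^*)>0$.

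## III. OSA IN A RESTLESS BANDIT FRAMEWORK

### A. Formulation

The throughput $J$ of a policy is the lower limit of its expected average reward. Let $J^*$ be the supremum of $J$ under the cap and the budgets.

A *relaxed policy* may sense any number of channels in a slot, provided that the upper limit of the expected average number is at most $M$. The corresponding supremum $W\ge J^*$ is the value of Whittle's relaxation.

Given the history, the channels remain independent. The information state, or *belief*, $x_t$ of a channel is the conditional probability that it is idle in slot $t$. We omit the channel number when possible. The next belief is $a$ after an ACK, $T(x)$ if the channel is not sensed, and $f_\lambda(x)$ if it is sensed without an ACK, where

$$T(x)=b+\kappa x,\qquad f_\lambda(x)=T\!\left(\frac{(1-\lambda)x}{1-\lambda x}\right).$$

By (1), both maps are nondecreasing from $[0,a]$ into $[b,a]$. Moreover, $T(x)\ge x$ exactly when $x\le\omega$.

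The first lemma extends the separation principle of [1], [2] to budgets.

**Lemma 1:** Restricting policies or relaxed policies to $q^\circ$ and $q^*$ does not reduce the attainable expected reward in any slot. If there are no budgets, or if $\delta\ge\xi_0$, then $q^*$ alone suffices.

*Proof:* Since $\epsilon+\delta<1$, the value of $\lambda$ at a given $\xi$ is maximized by raising $q^f$ before $q^b$. Hence, for each admissible $q$, some mixture of $(0,0)$, $q^\circ$ and $q^*$ has the same $\xi$ and has mean $\bar\lambda\ge\lambda(q)$.

Whenever the given policy asks for $q$, draw a rule from this mixture, and do not sense if $(0,0)$ is drawn. Pass each ACK to the given policy with probability $\lambda(q)/\bar\lambda$. Conditionally on the channel states, the passed ACKs have their original law. Collision probabilities are therefore unchanged, no additional channel is sensed, and the expected reward does not decrease.

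If $\delta\ge\xi_0$, then $q^\circ=q^*$. If there are no budgets, use $q^*$ in place of the mixture. □

Discarding ACKs also lets a channel imitate one with a lower belief. Suppose that we hold a *virtual belief* $y\le x_t$. When the channel is sensed, declare each real ACK to be a *virtual ACK* with probability $y/x_t$. Define $\hat y$ to be $a$ after a virtual ACK, $f_\lambda(y)$ after sensing without one, and $T(y)$ if the channel is not sensed.

**Lemma 2:** Given the past and the chosen actions, virtual ACKs on the sensed channels are independent and have probability $\lambda y$. Furthermore, $\hat y\le x_{t+1}$, and the conditional means of $\hat y$ and $x_{t+1}$ are $T(y)$ and $T(x_t)$.

*Proof:* Real ACKs are conditionally independent with probability $\lambda x_t$, which proves the first claim. After a real ACK, $x_{t+1}=a\ge\hat y$. Without a real ACK there is no virtual one, and monotonicity of $f_\lambda$ or $T$ applies. The means follow from $\lambda ya+(1-\lambda y)f_\lambda(y)=T(y)$. □

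### B. Main Result

Let $Z$ be a Poisson variable with mean $M$, and define

$$c_M=\Pr\{Z<M\mid Z\le M\},\qquad g_M=\Pr\{Z=M\}.$$

Thus $1-c_M$ is the Erlang blocking probability for $M$ servers at load $M$. We have $c_M\ge1/2$, because $\Pr\{Z=M-1\}=g_M$. The inequality $\Pr\{Z\le M\}>1/2$ of [14] and Stirling's bound give

$$1-c_M<2g_M\le\sqrt{2/(\pi M)}. \tag{3}$$

**Theorem 1:** Consider the model of Section II under (1), with any $M\ge1$ and $\eta\in(0,1/3)$. There is a policy that senses at most $M$ channels in every slot, satisfies the cap and all budgets, and earns

$$J\ \ge\ (1-3\eta)\,c_M\,W\ \ge\ (1-3\eta)\,c_M\,J^*. \tag{4}$$

It uses only $q^\circ$ and $q^*$, and only $q^*$ if there are no budgets or $\delta\ge\xi_0$. For rational data, it can be computed in time polynomial in the input length, $1/\eta$ and $\max_i1/(\beta_ib_i)$.

The policy is randomized. It runs one finite automaton per channel, and the automata interact only through the number of channels in use. The next section constructs it and proves the theorem.

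## IV. POLICY CALCULATION

### A. A Finite Linear Program

For channel $i$, put

$$\Delta_i=\frac{\eta\beta_ib_i}{n},\qquad e_i=\frac{\Delta_i}{1-\kappa_i}=\frac{\eta\beta_i\omega_i}{n}.$$

Let $Y_i$ consist of the multiples of $\Delta_i$ in $[0,a_i]$, and let $\lfloor\cdot\rfloor$ round down to $Y_i$. An action $u$ is either *rest* or sensing with a rule retained by Lemma 1. Its parameters are $\lambda_u$ and $\xi_u$, both zero for rest. Let $P_i(\cdot\mid y,u)$ be the law of $\lfloor\hat y\rfloor$.

We maximize

$$\sum_i\sum_{y,u}w_i\lambda_u\,y\,m_i(y,u)$$

over probability distributions $m_i$ on pairs $(y,u)$, subject to

$$\sum_u m_i(y',u)=\sum_{y,u}m_i(y,u)P_i(y'\mid y,u)\quad\text{for all }i,y', \tag{5}$$

$$\sum_i\sum_y\sum_{u\ne\text{rest}}m_i(y,u)\le M, \tag{6}$$

$$\sum_{y,u}\xi_u(1-y)\,m_i(y,u)\le(1+\eta)\beta_i\quad\text{for all }i. \tag{7}$$

Denote the optimal value by $L$.

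**Lemma 3:** $L\ge(1-\eta)W$.

*Proof:* Take a relaxed policy with throughput $J$ that uses only the retained rules. Alongside it, run the virtual beliefs $y_0=\lfloor\omega\rfloor$ and $y_{t+1}=\lfloor\hat y_t\rfloor$. By Lemma 2, $y_t\le x_t$ and

$$E[x_{t+1}-y_{t+1}]\le\kappa\,E[x_t-y_t]+\Delta.$$

Consequently, $E[x^i_t-y^i_t]\le e_i$ for all $t$.

Form the expected frequencies of $(y^i_t,u^i_t)$ over the first $K$ slots, and pass to a convergent subsequence. Equation (5) holds up to $O(1/K)$, so it holds in the limit. Constraint (6) is inherited from the relaxed policy.

Replacing $x_t$ by $y_t$ raises the collision rate by at most $e_i\le\eta\beta_i$, which gives (7). It lowers the throughput by at most $\sum_i\lambda^*w_ie_i$.

Sensing only channel $i$, with rule $q^*$ and independently with probability $\beta_i$ in each slot, is feasible. Hence $\beta_i\lambda^*\omega_iw_i\le W$, and so $\sum_i\lambda^*w_ie_i\le\eta W$. Therefore $L\ge J-\eta W$. Taking the supremum over $J$ completes the proof. □

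Fix an optimal solution, and let $R_i$ be the contribution of channel $i$ to $L$. Channels with $R_i=0$ will never be sensed and are dropped.

For each remaining channel, consider the following chain on the support of $m_i$. From $(y,u)$, draw $y'$ from $P_i(\cdot\mid y,u)$, and then draw $u'$ in proportion to $m_i(y',\cdot)$. By (5), $m_i$ is invariant, so its support is a union of closed communicating classes.

Every pair with $\lambda_uy>0$ leads in one step to all supported pairs with first coordinate $\lfloor a_i\rfloor$. One class therefore carries all of $R_i$. We restrict $m_i$ to this class without renormalizing. Let $\rho_i$ be its mass on sensing pairs, and let $C_i$ be the left side of (7) after the restriction. Then

$$0<\rho_i\le1,\qquad\sum_i\rho_i\le M,\qquad C_i\le(1+\eta)\beta_i.$$

The mass on resting pairs is at most $1-\rho_i$.

By Lemma 2 and downward rounding, the stationary mean $\bar y$ in this class satisfies $\bar y\le T(\bar y)$, that is, $\bar y\le\omega_i$. The class thus contains a pair $\sigma_i^\circ$ whose belief $y_i^\circ$ is at most $\omega_i$.

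### B. Channel Weights

Given positive weights $z_i$, let $S$ be a random set of channels with

$$\Pr_z\{S=A\}\ \propto\ \mathbf 1\{|A|\le M\}\prod_{i\in A}z_i. \tag{8}$$

**Lemma 4:** In time polynomial in the length of the data and $1/\eta$, one can find weights such that, for every $i$,

$$z_i(1-\rho_i)<\rho_i,\qquad(1-\eta)^2c_M\,\rho_i\le\Pr_z\{i\in S\}\le(1-\eta)c_M\,\rho_i.$$

*Proof:* See Appendix I. □

### C. Automata and the Sensing Rule

We modify each irreducible chain in two steps.

*Step 1: Add a parking state.* This state does not sense and carries the belief $y_i^\circ$. Each transition into $\sigma_i^\circ$ is redirected to it with probability $\theta_i\in(0,1)$. From the parking state, the chain stays with probability $\theta_i$ and otherwise moves to $\sigma_i^\circ$. The invariant measure is unchanged on the old states and gives the new state mass $m_i(\sigma_i^\circ)\theta_i/(1-\theta_i)$.

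*Step 2: Skip rests at high beliefs.* The chain passes through each pair $(y,\text{rest})$ with $y>\omega_i$ in zero time. Each skipped step strictly lowers the virtual belief, since $T(y)<y$. The chain observed on the remaining states is irreducible, and the restriction of the invariant measure is invariant for it.

Call the resulting chain the *automaton* of channel $i$, and its invariant measure $\mu_i$. A state is *active* if it senses and *passive* otherwise. Every passive state has belief at most $\omega_i$.

The active mass of $\mu_i$ is $\rho_i$. The passive mass outside the parking state is at most $1-\rho_i$, which is less than $\rho_i/z_i$ by Lemma 4. We can therefore choose $\theta_i$ so that

$$\mu_i(\text{active})=\rho_i,\qquad\mu_i(\text{passive})=\rho_i/z_i. \tag{9}$$

**Algorithm 1: OSA by a sequential scan**

Start every automaton in its parking state. In each slot, do the following.

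1. Sense each channel whose automaton is active, using the access rule of its state.
2. Generate the virtual ACKs as in Lemma 2, and update the real beliefs.
3. Visit the automata in increasing order of $i$. If automaton $i$ is passive and $M$ others are active at that moment, leave it unchanged. Otherwise move it one step, using its virtual ACK outcome if it was active.

### D. Performance

*Proof of Theorem 1:* An automaton can become active only when fewer than $M$ others are active. Hence at most $M$ channels are sensed in each slot. The access rules satisfy the cap and have the stated form.

First, we show by induction that each virtual belief is at most the real one, so that the algorithm is well defined. Initially $y_i^\circ\le\omega_i=x^i_0$. For a move out of a pair $(y,u)$, Lemma 2 applies, and rounding and skipping only lower the virtual belief. In all other cases, the automaton is held by the scan or is in its parking state. Its belief then stays at some $y\le\omega$, while

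$$x_{t+1}=T(x_t)\ge T(y)\ge y.$$

By Lemma 2, the automata thus form a finite Markov chain with the intended transition probabilities. Their virtual reward $w_i\lambda_uy$ is a lower bound on the conditional expected real reward. Their virtual collision probability $\xi_u(1-y)$ is an upper bound on the real one.

Next, we find the stationary law of this chain. Consider

$$\Pi(\sigma_1,\dots,\sigma_n)\ \propto\ \mathbf 1\{\text{at most }M\text{ states are active}\}\prod_i\mu_i(\sigma_i). \tag{10}$$

Fix all automata except $i$. If $M$ of them are active, the conditional law of $\sigma_i$ is supported on passive states, and the update leaves $\sigma_i$ unchanged. Otherwise the conditional law is proportional to $\mu_i$, and the update applies a kernel that preserves $\mu_i$. Every single update therefore preserves $\Pi$, and so does the whole scan.

The stationary law is unique, because the all-parked configuration is accessible from every configuration. To see this, let each automaton follow a shortest path to its parking state whenever it moves, and stay there afterwards. All these transitions have positive probability. In each scan at least one unparked automaton moves: an active one if there is any, and otherwise the first unparked one. The total remaining distance thus falls to zero. It follows that expected time averages converge to expectations under $\Pi$.

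Finally, by (9), the active set under $\Pi$ has the law (8). Given that $i$ is active, its state has law $m_i/\rho_i$ on the sensing pairs. The virtual throughput and collision rate of channel $i$ are therefore

$$R_i\,\frac{\Pr_z\{i\in S\}}{\rho_i}\qquad\text{and}\qquad C_i\,\frac{\Pr_z\{i\in S\}}{\rho_i}.$$

By Lemma 4, the collision rate is at most $(1-\eta)(1+\eta)\beta_i\le\beta_i$. By Lemmas 3 and 4,

$$J\ge(1-\eta)^2c_ML\ge(1-\eta)^3c_MW,$$

which implies (4). The complexity claim follows from $|Y_i|\le1+n/(\eta\beta_ib_i)$, polynomial-time linear programming and Lemma 4. □

## V. AN INDEX RULE FOR DISCOUNTED THROUGHPUT

This section assumes no budgets and returns to the objective of [1]. Let $J_\gamma$ be the expected reward discounted by $\gamma\in(0,1)$, and let $J^*_\gamma$ be its supremum. By Lemma 1, we may always use $q^*$.

**Corollary 1:** For each fixed instance satisfying (1) with no budgets, Algorithm 1 has $\liminf_{\gamma\to1}J_\gamma/J_\gamma^*\ge(1-3\eta)c_M$.

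*Proof:* Let $\Lambda=\limsup_{\gamma\to1}(1-\gamma)J^*_\gamma$. Repeat the proof of Lemma 3 for nearly optimal discounted policies, giving slot $t$ the weight $(1-\gamma)\gamma^t$. Equation (5) holds up to $O(1-\gamma)$, and $\lambda^*\omega_iw_i\le\Lambda$. Hence $L\ge(1-\eta)\Lambda$. The normalized discounted virtual reward of Algorithm 1 converges to its time average, which is at least $(1-\eta)^2c_ML$. □

For a fixed $\gamma$, we adapt the balancing and potential argument of [7]. Charge a price $\nu$ for each sensing, and let $V_i(x)$ be the optimal discounted net reward of channel $i$ alone. Then $V_i=\max\{Q_i^0,Q_i^1\}$, where

$$Q^0_i(x)=\gamma V_i(T(x)),$$

$$Q^1_i(x)=\lambda^*w_ix-\nu+\gamma\big[\lambda^*xV_i(a_i)+(1-\lambda^*x)V_i(f_{\lambda^*}(x))\big].$$

The function $V_i$ is nonnegative. It is nondecreasing in $x$, since by Lemma 2 a higher belief can imitate a lower one.

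The sum $\sum_iV_i(\omega_i)$ is continuous in $\nu$, positive at $\nu=0$, and zero for large $\nu$. We may thus fix $\nu$ so that

$$\sum_iV_i(\omega_i)=\frac{M\nu}{1-\gamma}. \tag{11}$$

Drop the channels with $V_i(\omega_i)=0$. Give each other channel the index

$$v_i(x)=\begin{cases}+\infty,&x>\omega_i,\\ Q_i^1(x)-Q_i^0(x),&x\le\omega_i.\end{cases}$$

Among the channels of positive index, sense the $M$ with the largest indices, or all of them if there are fewer.

**Theorem 2:** Under (1), with a stationary start and no budgets, this index rule with myopic access earns $J_\gamma\ge J_\gamma^*/2$ for every $\gamma\in(0,1)$ and every $M$.

*Proof:* Any policy pays at most $M\nu/(1-\gamma)$ in discounted prices, and its net reward from channel $i$ is at most $V_i(\omega_i)$. By (11), $J^*_\gamma\le2\sum_iV_i(\omega_i)$.

An unsensed channel with belief at most $\omega_i$ remains at or below $\omega_i$. By induction, at most $M$ channels have infinite index in any slot, and all of them are sensed. For such a channel, $V_i(x)\ge V_i(\omega_i)>0$ and $Q^0_i(x)\le\gamma V_i(x)<V_i(x)$. Hence $V_i=Q^1_i$ on every sensed channel.

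Let $D_i$ be the conditional mean of the reward of channel $i$ plus $\gamma V_i(x^i_{t+1})-V_i(x^i_t)$. There are three cases.

- If the channel is sensed, then $D_i=\nu$.
- If its index is nonpositive, then $D_i=0$.
- If it is unsensed with positive index, then $x\le\omega_i$, so $D_i\ge-(1-\gamma)V_i(x)\ge-(1-\gamma)V_i(\omega_i)$.

The third case occurs only when $M$ channels are sensed. Equation (11) therefore gives $\sum_iD_i\ge0$ in every slot. Multiplying by $\gamma^t$, taking expectations and summing yields $J_\gamma\ge\sum_iV_i(\omega_i)$. □

## VI. PERFORMANCE LIMITS

The following theorem compares our guarantees with the relaxation and with the rule of [1]. Both parts concern instances that satisfy (1) and have no budgets.

**Theorem 3:**

(a) For every $M$, every sensor and cap, and every $\zeta>0$, there is an instance with $J^*\le(1-g_M+\zeta)W$.

(b) Let $M=1$ and let sensing be perfect. For every $n\ge2$, there is an instance with $n+1$ channels on which the Gittins rule with frozen information states earns $J_\gamma\le(13/n)J^*_\gamma$ for all $\gamma$ sufficiently close to one.

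*Proof:* See Appendix II. □

By (3) and part (a), the loss $1-c_M$ is less than twice the smallest loss that any policy can guarantee relative to $W$. The table lists rounded values.

| $M$ | 1 | 2 | 3 | 10 | 100 |
|---|---|---|---|---|---|
| Guarantee of [7], perfect sensing | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 |
| $c_M$, with sensing errors | 0.500 | 0.600 | 0.654 | 0.785 | 0.924 |
| Upper limit $1-g_M$ relative to $W$ | 0.632 | 0.729 | 0.776 | 0.875 | 0.960 |

Part (b) shows that optimality in the frozen model gives no constant guarantee on evolving channels. On the same instances, the index rule of Theorem 2 earns at least half of the optimum.

## VII. CONCLUSIONS AND FUTURE WORK

For independent, positively correlated channels with sensing errors, we have replaced the frozen approximation of [1] by guarantees in the actual system. The long-run guarantee approaches one at rate $1/\sqrt M$, uniformly in the channel parameters, and it holds under collision budgets. Without budgets and from a stationary start, an index rule attains half of the discounted optimum.

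Three questions remain. The exact worst-case value of $J^*/W$ lies between $c_M$ and $1-g_M$. We have not obtained a guarantee tending to one in $M$ for a fixed discount factor. Negatively correlated channels are not covered, because Lemma 2 needs monotone belief updates.

## APPENDICES

### I. PROOF OF LEMMA 4

Write $c=c_M$ and $p_i=\Pr_z\{i\in S\}$. Let $E_k$ be the $k$th elementary symmetric polynomial of a collection of positive weights. Newton's inequalities imply that $k!E_k$ is log-concave in $k$, and hence so is $E_k$. We need two facts.

*Fact 1: If $E|S|\le cM$, then $\Pr_z\{|S|=M\}\le1-c$.*

Let $h_k=\Pr\{Z=k\mid Z\le M\}$. This law has mean $cM$, and $h_M=1-c$. The ratio $\phi_k=\Pr_z\{|S|=k\}/h_k$ is proportional to $k!E_k/M^k$, so it is log-concave.

If $\phi_M>1$, then $\{k:\phi_k>1\}$ is an interval $\{k_0,\dots,M\}$. This gives

$$E|S|-cM=\sum_{k=0}^M\left(k-k_0+\tfrac12\right)(\phi_k-1)h_k>0,$$

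a contradiction.

*Fact 2: Multiplying $z_j$ by $s>1$ multiplies $p_j$ by at most $s$ and increases no other $p_i$.*

The first claim holds because $p_j$ has the form $z_j/(B+z_j)$, with $B>0$ independent of $z_j$. For the second, form $E_k$ from the weights other than $z_i$ and $z_j$. Put $A_k=\sum_{l\le k}E_l$ and $A_{-1}=0$. Then

$$\frac{p_i}{1-p_i}=z_i\,\frac{A_{M-1}+z_jA_{M-2}}{A_M+z_jA_{M-1}}.$$

This is nonincreasing in $z_j$, because log-concavity of $E_k$ gives

$$A_k^2-A_{k-1}A_{k+1}=E_k+\sum_{l=1}^k(E_lE_k-E_{l-1}E_{k+1})\ge0.$$

Now put $r_i=(1-\eta)\rho_i$ and start with $z_i=cr_i$. Since $p_i\le z_i$, we initially have $p_i\le cr_i$ for all $i$. As long as some $i$ has $p_i<(1-\eta)cr_i$, divide that $z_i$ by $1-\eta$.

By Fact 2, all the inequalities $p_i\le cr_i$ persist. Thus $E|S|\le cM$ throughout, and Fact 1 gives

$$cr_i\ \ge\ p_i\ =\ z_i\Pr_z\{i\notin S,\ |S|<M\}\ \ge\ z_i\big(1-cr_i-(1-c)\big)\ =\ z_ic(1-r_i).$$

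Hence $z_i(1-\rho_i)\le z_i(1-r_i)\le r_i<\rho_i$, and also $z_i\le r_i/\eta$.

Each weight is therefore raised at most $\eta^{-1}\ln(2/\eta)$ times. At termination, the required bounds on $p_i$ hold. The probabilities $p_i$ are computed in polynomial time by the usual recursion for elementary symmetric polynomials. □

### II. PROOF OF THEOREM 3

*Part (a).* Take $n>M$ identical channels with $w=1$ and $\omega=M/n$. In any slot, the number of sensed idle channels is at most $\min\{X,M\}$, where $X$ is binomial with parameters $n$ and $M/n$. Thus

$$J^*\le\lambda^*E\min\{X,M\}.$$

As $n\to\infty$, the right side tends to $\lambda^*M(1-g_M)$.

For the relaxation, divide time into periods of $K^2$ slots. Use each channel in each period independently with probability $\omega/(\omega+2/K)$. When a channel is used, sense it with $q^*$ for $K$ slots, and continue to the end of the period exactly when an ACK was received.

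Fix $n$ and $K$, and let $\kappa\to1$ with $\omega$ fixed. The channel state is then constant over a period with probability tending to one. In the limit, a used channel is sensed for an expected fraction at most $\omega+1/K$ of the period, and it earns at least

$$\lambda^*\omega\big(1-(1-\lambda^*)^K\big)(1-1/K)$$

per slot. For $\kappa$ near one, this is a feasible relaxed policy. Taking $K$ large shows that $\liminf_{\kappa\to1}W\ge\lambda^*M$ for each $n$, which proves (a).

*Part (b).* Take the channels of part (a) with $M=1$ and $\lambda^*=1$, and choose $\kappa$ so that $W\ge3/4$. Add one channel with $b_0=1/2$, $a_0=3/4$ and $w_0=4/n$. Its Gittins index is always at least its immediate expected reward, and hence at least $2/n$.

After a failure, one of the original channels has belief $b$. Let $x_0=b,x_1,\dots$ be its beliefs under repeated sensing in the frozen model. The conditional mean of $x_{t+1}-\omega$ is $\kappa(x_t-\omega)$, and $x_t\ge b$. For every stopping time $\tau\ge1$,

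$$(1-\gamma\kappa)\,E\sum_{t<\tau}\gamma^t(x_t-\omega)=(b-\omega)-E\big[\gamma^\tau(x_\tau-\omega)\big]\le0.$$

Its Gittins index is therefore at most $\omega=1/n$. This index stays frozen, so the channel is never sensed again.

In the actual system, each sensing of an original channel fails with conditional probability at least $1-a$. These channels are thus sensed at most $n/(1-a)$ times in expectation, and the rule satisfies

$$(1-\gamma)J_\gamma\le\frac{(1-\gamma)n}{1-a}+\frac4n.$$

On the other hand, Theorem 1 with small $\eta$ gives a policy of long-run throughput at least $1/3$. Hence $\liminf_{\gamma\to1}(1-\gamma)J^*_\gamma\ge1/3$. The upper limit of $J_\gamma/J_\gamma^*$ is at most $12/n$, which proves (b). □
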